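# The Optimal Asymptotic Competitive Ratio at Every Prediction Error in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yang, Qu, Shi, Yu, Wierman and Low bounded the competitive ratio of linear quadratic control with untrusted predictions in terms of a weighted prediction error $\varepsilon$. We find the best possible bound of this kind for every known stabilizable system with positive definite costs, under a known bound on perturbations and predictions. As the optimal cost $\mathsf{OPT}$ grows, the best ratio is $1+\varphi(\varepsilon/\mathsf{OPT})$, where $\varphi$ is the value of an explicit semidefinite program in two variables. No randomized policy does better at any error level. One deterministic policy attains the ratio at all levels, with an additive cost of $O(\log(2+\mathsf{OPT}))$. This additive term has the optimal order for an open dense set of systems in every state dimension $n\ge2$. For scalar systems a constant suffices.

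---

A controller that receives forecasts of future perturbations should be nearly optimal when they are right (*consistency*) and competitive when they are wrong (*robustness*). Most forecasts lie between these extremes. Li et al. [1] therefore studied the competitive ratio as a function of the prediction error $\varepsilon$. Their self-tuning policy multiplies the forecast by a trust parameter learned online. Under two technical assumptions, they bound its ratio over $T$ steps by

$$1+2\|H\|\frac{\varepsilon}{\mathsf{OPT}+C\varepsilon}+O\!\left(\frac{\mu_{\mathsf{VAR}}\log T}{\mathsf{OPT}}\right).\tag{1}$$

Here $H$ and $C$ depend on the system. The quantity $\mu_{\mathsf{VAR}}$ measures the variation of the perturbations and predictions, and can be of order $T$. The authors leave open both a tight trade-off and an improvement of the last term. We address the two together:

> *What is the smallest function of the prediction error that can replace (1), and what does it cost not to know the error in advance?*

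**Contributions.** The answer is governed by three Gramians $\Gamma,Y,Z$ of the closed-loop system, through the function

$$\varphi(r):=\min\{a+br:\ a,b\ge0,\ \ a\Gamma+bY\succeq Z\}.$$

**Theorem (Informal).** *Consider the model of [1], with a known bound on perturbations and predictions.*

1. *At error level $\varepsilon/\mathsf{OPT}\to r$, no randomized policy has asymptotic ratio below $1+\varphi(r)$, even if it knows $r$ (Theorem 2.2).*
2. *One deterministic policy, which does not know the error, satisfies on every instance (Theorem 3.1)*
$$\frac{\mathsf{ALG}}{\mathsf{OPT}}\le 1+\varphi\!\left(\frac{\varepsilon}{\mathsf{OPT}}\right)+O\!\left(\frac{\log(2+\mathsf{OPT})}{\mathsf{OPT}}\right).$$
3. *For an open dense set of systems in each dimension $n\ge2$, the order of the last term cannot be improved (Theorem 3.2). The logarithm can be dropped if $n=1$, or if the error level is known.*

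Thus, to first order, performing optimally at one error level costs nothing at any other. For generic systems there is a conflict between levels, and it is logarithmic.

The logarithm has an unusual source. In our hard distribution the predictions are zero, and the ordinary linear quadratic regulator is an exact best response, so there is nothing to learn. The adversary instead rotates a white noise slowly, guided by the noise's own sample autocorrelation. This changes which pair $(a,b)$ is best in hindsight.

Section 4 shows that the improvement on (1) is substantial. Already for $n=2$, the best bound of the form $c_1\varepsilon/(\mathsf{OPT}+c_2\varepsilon)$ can exceed $\varphi$ by an arbitrarily large factor. The same holds for the actual excess ratio of every policy that only rescales the forecast term.

**Related Work.** Consistency and robustness come from the study of learning-augmented algorithms [2, 3]. In control, Li, Liu and Yue [4] learn confidence parameters for predictions of latent perturbations. The closest result is due to Li [5], for predictions over a receding horizon. It replaces the variation term by a residual cost of order $\sqrt{T\log T}$. For $B$ of full rank and sufficiently large optimal cost, it also gives a lower bound that matches up to constant factors. In the model of [1], we obtain the exact leading term for every $B$ and the generic order of the residual.

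Without predictions, the optimal competitive ratio was studied by Goel and Hassibi [6] and computed by Sabag, Lale and Hassibi [7], who also solve weighted regret problems. Liu and Seiler [8] compute Pareto fronts of guarantees that combine the offline cost with the disturbance energy. When the predictions are zero, a single pair $(a,b)$ is a guarantee of this weighted type. Those works design one controller per guarantee, whereas we incorporate predictions and attain the entire front with one policy.

Several of our tools are borrowed. The cost decomposition, the matrix $G$ below, and the use of independent noise for lower bounds come from Yu et al. [9, 10]. Foster and Simchowitz [11] use a related decomposition to reduce control to online learning with delays. Passing from supporting lines to a curved target is in the spirit of Blackwell [12]. Our aggregation step adapts exponentially weighted averaging for square loss [13].

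## 1 Preliminaries

The state $x_t\in\mathbb R^n$ and action $u_t\in\mathbb R^m$ obey

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,\dots,T-1,$$

with $x_0$ fixed. Writing $\|y\|_M^2=y^\top My$, the cost is

$$\sum_{t=0}^{T-1}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)+\|x_T\|_P^2 .$$

A *system* is a tuple $(A,B,Q,R)$ with $(A,B)$ stabilizable and $Q,R\succ0$. We exclude the trivial case $B=0$. The matrix $P\succ0$ is the stabilizing solution of the Riccati equation $P=Q+A^\top(P-PHP)A$, where

$$S=R+B^\top PB,\qquad L=S^{-1/2}B^\top,\qquad H=L^\top L.$$

Put $K=S^{-1}B^\top PA$ and $F=A-BK$. Since $F$ is stable, $\|F^k\|=O(\rho^k)$ for some $\rho\in(0,1)$.

### 1.1 Untrusted Predictions

An *instance* consists of perturbations $w_t$ and predictions $\widehat w_t$, all of norm at most $\omega>0$. A policy knows the system, $x_0$, $T$, $\omega$ and all predictions. It chooses $u_t$ after seeing $w_0,\dots,w_{t-1}$, and may use private randomness. Its cost is $\mathsf{ALG}$, and the offline optimum is $\mathsf{OPT}$. Unless stated otherwise, implicit constants depend only on the system, $x_0$ and $\omega$.

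Define

$$\eta_t=\sum_{\tau=t}^{T-1}(F^\top)^{\tau-t}Pw_\tau,\qquad\text{equivalently}\qquad Pw_t=\eta_t-F^\top\eta_{t+1},\quad\eta_T=0.\tag{2}$$

Define $\widehat\eta_t$ from $\widehat w$ in the same way. The prediction error in the bounds of [1] is

$$\varepsilon=\sum_{t=0}^{T-1}\|\eta_t-\widehat\eta_t\|^2.$$

### 1.2 Defining the Optimal Curve

For symmetric $M$ let $\mathcal L(M)=\sum_{k\ge0}F^kM(F^\top)^k$. This is the inverse of the linear map $X\mapsto X-FXF^\top$. Set

$$G=P^{-1}-FP^{-1}F^\top-H,\qquad Z=\mathcal L(H),\qquad Y=\mathcal L(I),\qquad \Gamma=\mathcal L(G)=P^{-1}-Z.$$

Lemma 1 below shows that $G\succ0$. Hence $\Gamma,Y\succ0$.

**Definition 1.1.** A pair $a,b\ge0$ is *feasible* if $X:=a\Gamma+bY-Z\succeq0$. For $o,e\ge0$, let $\Phi(o,e)$ be the minimum of $ao+be$ over feasible pairs. The *optimal curve* is $\varphi(r)=\Phi(1,r)$.

Thus $\Phi(o,e)=o\,\varphi(e/o)$ for $o>0$. We will repeatedly use the identity

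$$X-FXF^\top=aG+bI-H.\tag{3}$$

Let $a_*=\lambda_{\max}(\Gamma^{-1}Z)>0$ and $\beta(a)=\lambda_{\max}(Y^{-1}(Z-a\Gamma))$. The function $\beta$ is continuous and strictly decreasing, with $\beta(a_*)=0$. Since $X\succeq0$ exactly when $b\ge\beta(a)$,

$$\Phi(o,e)=\min_{0\le a\le a_*}\big(ao+\beta(a)e\big).\tag{4}$$

The program defining $\varphi$ is strictly feasible, so semidefinite duality gives

$$\varphi(r)=\max\{\operatorname{tr}(ZW):\ W\succeq0,\ \operatorname{tr}(\Gamma W)\le1,\ \operatorname{tr}(YW)\le r\}.\tag{5}$$

By (4), $\varphi$ is continuous, concave, nondecreasing and at most $\min\{\beta(0)r,a_*\}$. Rank-one choices in (5), along the top generalized eigenvectors, show that $\varphi(r)=\beta(0)r$ for small $r$ and $\varphi(r)=a_*$ for large $r$.

### 1.3 Background: Existing Algorithms

The following decomposition is essentially that of [10]. Appendix A gives a short proof.

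**Lemma 1.** *We have $G\succ0$. For any actions, with $v_t=-S^{1/2}(u_t+Kx_t)$,*

$$\mathsf{OPT}=\|x_0+P^{-1}F^\top\eta_0\|_P^2+\sum_{t=0}^{T-1}\|\eta_t\|_G^2,\qquad \mathsf{ALG}-\mathsf{OPT}=\sum_{t=0}^{T-1}\|v_t-L\eta_t\|^2.$$

We say that a policy *plays the estimate* $g_t$ if $u_t=-Kx_t-S^{-1}B^\top g_t$. Then $v_t=Lg_t$, and its excess cost is $\sum_t\|g_t-\eta_t\|_H^2$. The $\lambda$-confident policy of [1] plays $g_t=\lambda\widehat\eta_t$, and its self-tuning version plays $g_t=\lambda_t\widehat\eta_t$.

The constant $C$ in (1) is chosen so that $\mathsf{OPT}\ge C\sum_t\|\eta_t\|^2$ for all horizons and perturbations. By Lemma 1 this forces $C\le\lambda_{\min}(G)$. The pairs $(0,\|H\|)$ and $(\|H\|/C,0)$ are therefore feasible, so

$$\varphi(r)\le\|H\|\min\{r,1/C\}\le\frac{2\|H\|r}{1+Cr}.$$

Hence $\varphi(\varepsilon/\mathsf{OPT})$ never exceeds the middle term of (1).

## 2 Optimal Control at a Known Error Level

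### 2.1 $(a,b)$-Confident Control

By (2), observing $w_{t-1}$ tells the controller how its previous estimation error depends on the unknown $\eta_t$. Our policy feeds this information back.

> **Algorithm 1: $(a,b)$-Confident Control.**
> Given a feasible pair, let $X=a\Gamma+bY-Z$ and $g_{-1}=w_{-1}=0$.
> For $t=0,\dots,T-1$, play the estimate
> $$g_t=(X+H)^{-1}\big(b\,\widehat\eta_t+FX(g_{t-1}-Pw_{t-1})\big).$$

The pair $(0,0)$ is infeasible, so (3) gives $X+H\succeq aG+bI\succ0$, and the inverse exists.

**Theorem 2.1.** *For every feasible pair and every instance, Algorithm 1 satisfies*

$$\mathsf{ALG}-\mathsf{OPT}\le a\,\mathsf{OPT}+b\,\varepsilon+\|F^\top\eta_0\|_X^2.$$

The proof is in Appendix B.1. A controller that is told $\varepsilon/\mathsf{OPT}$ can use the minimizer in (4) and achieve $\mathsf{ALG}\le\mathsf{OPT}+\Phi(\mathsf{OPT},\varepsilon)+O(1)$.

### 2.2 A Matching Lower Bound

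The dual variable $W$ in (5) is the covariance of a worst-case noise.

**Theorem 2.2.** *Fix a system and $r>0$. For all sufficiently large $T$ and every randomized policy, which may depend on $r$, there is an instance with $\mathsf{OPT}=\Theta(T)$ such that*

$$\left|\frac{\varepsilon}{\mathsf{OPT}}-r\right|=O\!\left(\sqrt{\frac{\log T}{T}}\right),\qquad \frac{\mathbb E\,\mathsf{ALG}}{\mathsf{OPT}}\ge1+\varphi(r)-O\!\left(\sqrt{\frac{\log T}{T}}\right).$$

*The implicit constants may depend on $r$, but not on the policy.*

The proof is in Appendix B.2. Consequently, if $\psi$ is continuous and some policy guarantees $\mathbb E\,\mathsf{ALG}\le(1+\psi(\varepsilon/\mathsf{OPT}))\mathsf{OPT}+o(T)$, then $\psi\ge\varphi$.

The pair $(a_*,0)$ ignores the predictions, so $1+a_*$ is the optimal asymptotic ratio without them. Since $\varphi(r)=a_*$ for large $r$, predictions lose all their worst-case value at a finite error level.

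## 3 Self-Tuning $(a,b)$-Confident Control

When the error is unknown, we average copies of Algorithm 1. Their past losses depend on future perturbations, so we score them against the observed part of $\eta_s$,

$$\eta_{s|t}=\sum_{\tau=s}^{t-1}(F^\top)^{\tau-s}Pw_\tau\qquad(s<t).$$

The same truncation is used in [1] to choose $\lambda_t$.

> **Algorithm 2: Self-Tuning $(a,b)$-Confident Control.**
> The input is a finite family of points $a^i\in[0,a_*]$, a positive probability vector $\pi$, and a rate $\alpha>0$.
> For $t=0,\dots,T-1$:
> 1. Compute the estimate $g_t^i$ of Algorithm 1 for each pair $(a^i,\beta(a^i))$.
> 2. Form the probability vector $p_t(i)\propto\pi_i\exp\big(-\alpha\sum_{s<t}\|g_s^i-\eta_{s|t}\|_H^2\big)$.
> 3. Play the estimate $g_t=\sum_ip_t(i)g_t^i$.

The scores can be updated recursively. Up to a term independent of $i$, the sum in step 2 is $\sum_{s<t}(\|g_s^i\|_H^2-2w_s^\top Py_s^i)$, where $y_s^i=Fy_{s-1}^i+Hg_s^i$ and $y_{-1}^i=0$. Each copy thus needs a constant number of matrix-vector products per step.

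### 3.1 Regret and Competitiveness

The incomplete feedback affects only the constant in the usual regret bound. The next lemma is proved in Appendix C.

**Lemma 2.** *There is $\alpha>0$, depending only on the system and $\omega$, such that Algorithm 2 satisfies*

$$\mathsf{ALG}\le\mathsf{ALG}_i+\alpha^{-1}\log(1/\pi_i)$$

*for every instance and every $i$. Here $\mathsf{ALG}_i$ is the cost of copy $i$.*

The *dyadic family* is indexed by $(k,j)$ with $0\le k\le\lceil\log_2T\rceil$ and $1\le j\le2^k$. Its points are $j2^{-k}a_*$, with prior proportional to $4^{-k}$. It has fewer than $4T$ members, and $\pi_{(k,j)}\ge4^{-k}/2$.

**Theorem 3.1.** *For every system, Algorithm 2 with the dyadic family and the rate of Lemma 2 satisfies, on every instance,*

$$\mathsf{ALG}\le\mathsf{OPT}+\Phi(\mathsf{OPT},\varepsilon)+O(\log(2+\mathsf{OPT})).$$

*If $\varphi$ consists of finitely many linear pieces, a suitable fixed family reduces the last term to $O(1)$.*

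The bound holds for each sequence, so it also covers adaptive adversaries.

*Proof.* Let $a^\circ$ attain the minimum in (4) at $(\mathsf{OPT},\varepsilon)$, and put

$$k=\min\{\lceil\log_2T\rceil,\ \lceil\log_2(1+\mathsf{OPT})\rceil\}.$$

Lemma 1 gives $\mathsf{OPT}=O(T)$, so $2^{-k}\mathsf{OPT}=O(1)$. Level $k$ of the family contains a point $a^i\in[a^\circ,a^\circ+2^{-k}a_*]$, and $\beta(a^i)\le\beta(a^\circ)$. Theorem 2.1 yields

$$\mathsf{ALG}_i-\mathsf{OPT}\le\Phi(\mathsf{OPT},\varepsilon)+O(1).$$

Lemma 2 adds $O(k+1)=O(\log(2+\mathsf{OPT}))$.

For the second claim, choose a minimizer in (4) at one interior point of each linear piece. Its line lies above $\varphi$ and touches it at that point, so it agrees with $\varphi$ on the piece. Apply Theorem 2.1 and Lemma 2 to these points with the uniform prior. ∎

### 3.2 The Logarithm Is Necessary

Write $X(a)=a\Gamma+\beta(a)Y-Z$. This matrix is positive semidefinite and singular.

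**Definition 3.1.** A system is *nondegenerate* if, for some $a_0\in(0,a_*)$, the kernel of $X(a_0)$ is spanned by a single vector $z$ and

$$\frac{z^\top F\Gamma z}{z^\top\Gamma z}\ne\frac{z^\top FYz}{z^\top Yz}.\tag{6}$$

To interpret (6), take zero predictions and let $Pw_t$ be a scalar signal times $z$. The condition says that a lag-one correlation in the signal changes $\mathsf{OPT}$ and $\varepsilon$ at different relative rates.

**Theorem 3.2.** *For every nondegenerate system there is $c>0$ with the following property. For every $T$ and every randomized policy, some instance with $\widehat w=0$ and $\mathsf{OPT}=\Theta(T)$ satisfies*

$$\mathbb E\,\mathsf{ALG}\ge\mathsf{OPT}+\Phi(\mathsf{OPT},\varepsilon)+c\log T-O(1).$$

*For all $n\ge2$ and $m\ge1$, the nondegenerate systems contain an open dense subset of the systems of those dimensions.*

The proof is in Appendix D. The adversary maintains a parameter $a_t$ and plays a random sign in the direction $\ker X(a_t)$. It moves $a_t$ by martingale steps of size about $\gamma/t$. Because earlier directions differ from the final one, the policy gains a slack of $O(\gamma^2\log T)$. However, the steps are correlated with the fluctuations of $\mathsf{OPT}$ and $\varepsilon$, which lowers the final benchmark by $\Omega(\gamma\log T)$. For small $\gamma$ the second effect dominates.

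## 4 Case Studies

### 4.1 Example 1: Scalar Systems

If $n=1$, then $\beta$ is affine and $\varphi(r)=\min\{Hr,\ H/G\}$. Theorem 3.1 attains this curve with an additive constant. Moreover $X(a)=0$, so Algorithm 1 with $b=\beta(a)$ is the $\lambda$-confident policy with $\lambda=b/H$. The family of policies in [1] is therefore sufficient in dimension one.

### 4.2 Example 2: The Shape of the Curve

Let $\psi$ be continuous, concave, nondecreasing and piecewise linear, with $\psi(0)=0$. Suppose that its breakpoints are $0<r_1<\dots<r_n$ and that it is a positive constant after $r_n$. We construct a system with $\varphi=\psi$.

Put $G_i=1/r_i$ and $H_i=\psi(r_i)/r_i$. Take $A=0$, $B=I$, and diagonal costs

$$Q_{ii}=\frac1{G_i+H_i},\qquad R_{ii}=\frac1{H_i}-Q_{ii}>0.$$

Then $P=Q$, $F=0$, $Y=I$, $\Gamma=\operatorname{diag}(G_i)$ and $Z=\operatorname{diag}(H_i)$. A pair $a,b\ge0$ is feasible exactly when $a+br_i\ge\psi(r_i)$ for all $i$, that is, when its line lies above $\psi$. Hence $\varphi=\psi$.

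For instance, take $n=2$, $\psi(1)=1$ and $\psi(\kappa^2)=\kappa$ with $\kappa>1$. Then $\varphi(\kappa)\le2$. An upper bound $c_1r/(1+c_2r)\ge\varphi(r)$ with $c_2\ge0$ needs $c_1\ge1$ and $c_2/c_1\le1/\kappa$, so it is at least $\kappa/2$ at $r=\kappa$. The shape in (1) thus loses a factor of at least $\kappa/4$, whatever its constants.

### 4.3 Example 3: Trust Parameters Are Not Enough

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Take $A=2\kappa\,e_1e_2^\top$, $B=e_1$, $Q=I$ and $R=1$. With $p=1+2\kappa^2$,

$$P=\operatorname{diag}(1,p),\quad F=\kappa\,e_1e_2^\top,\quad H=Z=\operatorname{diag}(\tfrac12,0),\quad G=\operatorname{diag}(\tfrac1{2p},\tfrac1p).$$

Also $\Gamma=\operatorname{diag}(\frac12,\frac1p)$ and $Y=\operatorname{diag}(1+\kappa^2,1)$. Therefore $\varphi(r)=\min\{1,\ r/(2+2\kappa^2)\}$.

Consider any policy that plays $g_t=\Lambda_t\widehat\eta_t$, where the matrices $\Lambda_t$ may even be chosen in hindsight. We specify an instance through (2). Let $x_0=\eta_0=\widehat\eta_0=0$, and let $\eta_t=\nu e_1$ for $1\le t<T$, with $\nu>0$ small. Set $\widehat\eta_t=0$ at $k$ of these times and $\widehat\eta_t=\eta_t$ at the others.

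Then $\varepsilon=k\nu^2$ and $r=\varepsilon/\mathsf{OPT}=2pk/(T-1)$. The excess cost is at least $k\nu^2/2$, so

$$\frac{\mathsf{ALG}}{\mathsf{OPT}}-1\ge\frac r2\ge(1+\kappa^2)\,\varphi(r).$$

No rule for tuning such trust parameters comes within a universal factor of the optimal curve.

### 4.4 Example 4: A Nondegenerate System

Take

$$A=\begin{bmatrix}0&3/4\\0&1/4\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad Q=\operatorname{diag}(1,\tfrac58),\qquad R=2.$$

Then $P=I$, $F=\frac12e_1e_2^\top$, $Y=\operatorname{diag}(\frac54,1)$, and

$$a\Gamma+bY-Z=\begin{bmatrix}(11a+20b-5)/16&-(1+a)/4\\-(1+a)/4&(3a+4b-1)/4\end{bmatrix}.$$

Fix any $a_0\in(0,a_*)$. The off-diagonal entry is nonzero, so $\ker X(a_0)$ is spanned by a vector $z$ with $z_1z_2\ne0$. Let

$$y=\Gamma z-\frac{z^\top\Gamma z}{z^\top Yz}\,Yz .$$

Then $z^\top y=0$, and (6) says that $z_1y_2\ne0$. If this failed, we would have $y=0$. Both $\Gamma z$ and $Zz=a_0\Gamma z+\beta(a_0)Yz$ would be multiples of $Yz$, and so would their sum $z$. But the eigenvectors of $Y$ lie on the coordinate axes, a contradiction. The optimal additive term for this system is therefore $\Theta(\log T)$.

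## 5 Concluding Remarks

In the model of [1], the best asymptotic competitive ratio at error level $r$ is $1+\varphi(r)$. One policy attains it at every level, with an additive term of optimal order for generic systems.

Three questions remain. We have not determined the additive term for degenerate systems whose curve is not piecewise linear, beyond the upper bound $O(\log T)$. For nondegenerate systems, we do not know the best coefficient of $\log T$. Finally, our formula uses the fact that $\varepsilon$ is a sum of quadratic forms in $\eta_t-\widehat\eta_t$. The unweighted error $\sum_t\|w_t-\widehat w_t\|^2$ is equivalent to $\varepsilon$ up to system constants, but its exact curve needs a further argument.

## A Useful Lemmas

*Proof of Lemma 1.* Put $M=P^{-1}-H$. The nonzero eigenvalues of $PH$ are those of $S^{-1}B^\top PB$, which are less than $1$. Hence $M\succ0$. Since $F=MPA$, the Riccati equation reads

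$$P-F^\top M^{-1}F=Q\succ0.\tag{7}$$

Thus $\begin{bmatrix}P&F^\top\\F&M\end{bmatrix}\succ0$. Its other Schur complement is $G$, so $G\succ0$.

The Riccati equation also gives $\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+Kx\|_S^2$. Let $\tilde x_t=x_t+P^{-1}F^\top\eta_t$. By (2), $\tilde x_{t+1}=Ax_t+Bu_t+P^{-1}\eta_t$. Using $Ax_t+Bu_t=Fx_t-L^\top v_t$, we obtain

$$\begin{aligned}\|x_t\|_Q^2+\|u_t\|_R^2+\|\tilde x_{t+1}\|_P^2&=\|x_t\|_P^2+\|v_t\|^2+2\eta_t^\top Fx_t-2v_t^\top L\eta_t+\|\eta_t\|_{P^{-1}}^2\\&=\|\tilde x_t\|_P^2+\|\eta_t\|_G^2+\|v_t-L\eta_t\|^2.\end{aligned}$$

Sum over $t$ and use $\tilde x_T=x_T$. The offline optimum takes $v_t=L\eta_t$, which gives both formulas. ∎

**Lemma 3.** *The estimates of Algorithm 1 with the pair $(a,\beta(a))$ are bounded uniformly over $a\in[0,a_*]$, times and instances. The bound depends only on the system and $\omega$.*

*Proof.* Put $b=\beta(a)$ and $N=X+H$. By compactness there are constants $0<c<c'$, independent of $a$, with $cI\preceq aG+bI\preceq N\preceq c'I$. By (3), $FXF^\top\preceq\theta^2N$, where $\theta=\sqrt{1-c/c'}<1$. Hence $\|N^{-1/2}FX^{1/2}\|\le\theta$. Since $X\preceq N$,

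$$\|g_t\|_N\le b\|N^{-1/2}\widehat\eta_t\|+\theta\|g_{t-1}-Pw_{t-1}\|_X\le\theta\|g_{t-1}\|_N+O(\omega).$$

Iterating proves the claim. ∎

## B Competitive Analysis

### B.1 Proof of Theorem 2.1

Consider the nonnegative quadratic function

$$f_t(y)=a\|y\|_G^2+b\|y-\widehat\eta_t\|^2+\|Pw_{t-1}+F^\top y-g_{t-1}\|_X^2.$$

By (3), its quadratic part has matrix $aG+bI+FXF^\top=X+H$, and its minimizer is $g_t$. Therefore $f_t(\eta_t)\ge\|\eta_t-g_t\|_{X+H}^2$.

Put $d_t=\eta_t-g_t$ for $t\ge0$, and $d_{-1}=F^\top\eta_0$. By (2), the last term of $f_t(\eta_t)$ is $\|d_{t-1}\|_X^2$. Hence

$$\|d_t\|_H^2\le a\|\eta_t\|_G^2+b\|\eta_t-\widehat\eta_t\|^2+\|d_{t-1}\|_X^2-\|d_t\|_X^2.$$

Sum over $t$, use $X\succeq0$, and apply Lemma 1. ∎

### B.2 Proof of Theorem 2.2

**The instance.** Let $W$ attain (5). Choose vectors $y,y'$ with

$$\|y\|_G^2=1-\operatorname{tr}(\Gamma W),\qquad\|y'\|^2=r-\operatorname{tr}(YW).$$

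Let $k=\lfloor T/2\rfloor$, and let $\xi_0,\dots,\xi_{k-1}$ be independent and uniform on $\{\pm1\}^n$. Define

$$(\eta_t,\widehat\eta_t)=\begin{cases}\big(\nu\sum_{\tau=t}^{k-1}(F^\top)^{\tau-t}W^{1/2}\xi_\tau,\ 0\big),&t<k,\\(\nu y,\ \nu y+\nu y'),&k\le t<2k,\\(0,0),&t\ge2k.\end{cases}$$

Recover $w$ and $\widehat w$ from (2). For a small $\nu>0$ independent of $T$, their norms are at most $\omega$. The predictions are deterministic, and $Pw_s=\nu W^{1/2}\xi_s$ for $s\le k-2$. So for $t<k$, the vector $\eta_t$ has mean zero and is independent of everything the policy knows at time $t$.

**The optimal cost and the error.** For $M\in\{G,I,H\}$ put $U_M=\sum_{t<k}\|\eta_t\|_M^2$. Then

$$\mathbb E\,U_M=\nu^2\sum_{t<k}\sum_{j=0}^{k-1-t}\operatorname{tr}\big(F^jM(F^\top)^jW\big)=\nu^2k\operatorname{tr}(\mathcal L(M)W)+O(1).$$

Changing one $\xi_\tau$ changes $\eta_t$ by $O(\rho^{\tau-t})$ for $t\le\tau$, and hence changes $U_M$ by at most some constant $c$. McDiarmid's inequality [14] gives

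$$\mathbb P(|U_M-\mathbb E\,U_M|>s)\le2e^{-2s^2/(kc^2)}.$$

By Lemma 1 and the choice of $y,y'$, there is an event $\mathcal E$ of probability at least $1-1/T$, determined by $\xi$, on which

$$\mathsf{OPT}=\nu^2k+O(\sqrt{T\log T}),\qquad\varepsilon=r\nu^2k+O(\sqrt{T\log T}).\tag{8}$$

**The excess cost.** Let $D=O(1)$ bound every possible $\|L\eta_t\|$. Let $\bar v_t$ be the projection of $v_t$ onto the ball of radius $D$ about the origin, and put $\Delta=\sum_{t<k}\|\bar v_t-L\eta_t\|^2$. Then

$$0\le\Delta\le\min\{\mathsf{ALG}-\mathsf{OPT},\ 4D^2T\}.$$

Independence gives $\mathbb E\Delta\ge\mathbb E\,U_H=\nu^2k\varphi(r)-O(1)$. The complement of $\mathcal E$ contributes at most $4D^2$ to $\mathbb E\Delta$. Hence some $\xi\in\mathcal E$ satisfies

$$\mathbb E[\mathsf{ALG}-\mathsf{OPT}\mid\xi]\ge\nu^2k\varphi(r)-O(1).$$

Together with (8), this proves the theorem. ∎

## C Regret Analysis of Self-Tuning Control

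*Proof of Lemma 2.* Write $v_t^i=Lg_t^i$, $y_t=L\eta_t$ and $y_{s|t}=L\eta_{s|t}$. Note that $\eta_s-\eta_{s|t}=(F^\top)^{t-s}\eta_t$. By this and Lemma 3, there is $D$, depending only on the system and $\omega$, with

$$\|v_t^i\|\le D,\qquad\|y_t\|\le D,\qquad\|y_{s|t}-y_s\|\le D\rho^{t-s}.$$

Take $\alpha=(1-\rho)/(64D^2)$. After rescaling these vectors we may assume $D=1$. The losses $\ell_t(i)=\|v_t^i-y_t\|^2$ then lie in $[0,4]$, and $v\mapsto\|v-y_t\|^2$ is $4$-Lipschitz on the unit ball.

**Ideal weights.** For the analysis, define the probability vector $q_t(i)\propto\pi_i\exp(-\alpha\sum_{s<t}\ell_s(i))$, which uses the true losses. Let

$$m_t=\mathbb E_{q_t}v_t^i,\qquad\sigma_t^2=\mathbb E_{q_t}\|v_t^i-m_t\|^2.$$

Then $\mathbb E_{q_t}\ell_t=\|m_t-y_t\|^2+\sigma_t^2$ and $\operatorname{Var}_{q_t}\ell_t\le16\sigma_t^2$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to $x=-\alpha(\ell_t-\mathbb E_{q_t}\ell_t)$. This gives

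$$-\alpha^{-1}\log\mathbb E_{q_t}e^{-\alpha\ell_t}\ge\|m_t-y_t\|^2+(1-16\alpha)\sigma_t^2.$$

The left sides sum to $-\alpha^{-1}\log\sum_j\pi_je^{-\alpha\sum_t\ell_t(j)}$. Thus, for every $i$,

$$\sum_t\|m_t-y_t\|^2+\frac34\sum_t\sigma_t^2\le\sum_t\ell_t(i)+\alpha^{-1}\log(1/\pi_i).\tag{9}$$

**Actual weights.** We have $p_t(i)\propto q_t(i)e^{h_t(i)}$, where

$$h_t(i)=2\alpha\sum_{s<t}\langle v_s^i-m_s,\ y_{s|t}-y_s\rangle,\qquad|h_t(i)|\le\frac{4\alpha}{1-\rho}=\frac1{16}.$$

The algorithm plays $v_t=\mathbb E_{p_t}v_t^i$. By Cauchy–Schwarz,

$$\|v_t-m_t\|=\frac{\|\mathbb E_{q_t}[(v_t^i-m_t)(e^{h_t}-1)]\|}{\mathbb E_{q_t}e^{h_t}}\le2\sigma_t\big(\mathbb E_{q_t}h_t^2\big)^{1/2}.$$

Since the losses lie in $[0,4]$, we have $q_t(i)\le e^{4\alpha(t-s)}q_s(i)$. Minkowski's inequality then gives

$$\big(\mathbb E_{q_t}h_t^2\big)^{1/2}\le2\alpha\sum_{s<t}(\rho e^{2\alpha})^{t-s}\sigma_s.$$

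Now $\rho e^{2\alpha}\le\rho+4\alpha\le(1+\rho)/2$. Using $2\sigma_s\sigma_t\le\sigma_s^2+\sigma_t^2$, we get

$$\sum_t\|v_t-m_t\|\le\frac{8\alpha}{1-\rho}\sum_t\sigma_t^2=\frac18\sum_t\sigma_t^2.$$

Replacing $m_t$ by $v_t$ therefore increases the total loss by at most $\frac12\sum_t\sigma_t^2$. The variance term in (9) absorbs this increase, and Lemma 1 converts losses into costs. ∎

## D Proof of Theorem 3.2

### D.1 The Lower Bound

The top eigenvalue of $Y^{-1/2}(Z-a_0\Gamma)Y^{-1/2}$ is simple. So on some interval $\mathcal I=[a_0-2\delta,a_0+2\delta]\subset(0,a_*)$, the functions $\beta(a)$ and $X(a)$ are smooth, and there is a smooth unit vector $z(a)\in\ker X(a)$.

Differentiating $X(a)z(a)=0$ gives $z(a)^\top X'(a)z(a)=0$, where $X'=\Gamma+\beta'Y$. Hence $\beta'=-z^\top\Gamma z/z^\top Yz$, and (6) is equivalent to

$$\chi:=z(a_0)^\top X'(a_0)F^\top z(a_0)\ne0.$$

For $a,\bar a\in\mathcal I$, Taylor's theorem gives

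$$X(\bar a)z(a)=(\bar a-a)X'(a)z(a)+O((\bar a-a)^2),\qquad z(a)^\top X(\bar a)z(a)=O((\bar a-a)^2).\tag{10}$$

**The instance.** Let $\xi_0,\dots,\xi_{T-1}$ be independent uniform signs, and let $\gamma>0$ be a small constant chosen below. Starting from $a_0$, define recursively

$$z_t=z(a_t),\qquad h_t=\sum_{s<t}\xi_s\,z_s^\top X'(a_s)(F^\top)^{t-s}z_t,$$

$$I_t=\mathbf 1\{|a_t-a_0|<\delta\},\qquad a_{t+1}=a_t-\frac{\gamma\,\xi_th_tI_t}{t+1}.$$

While the iterates lie in $\mathcal I$, we have $|h_t|\le\bar h$ for a constant $\bar h$ independent of $\gamma$. Requiring $\gamma\bar h\le\delta$ keeps them in $\mathcal I$. Until $\gamma$ is fixed, no implicit constant depends on it.

Set $\widehat w_t=0$ and $w_t=\nu\xi_tP^{-1}z_t$, with $\nu=\omega/\|P^{-1}\|$. By (2), $\|\eta_t-F^\top\eta_{t+1}\|=\nu$ for all $t$. Lemma 1 then shows that $\mathsf{OPT}=\Theta(T)$ for every choice of signs.

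**Two moment bounds.** The variables $a_t,z_t,h_t,I_t$ depend only on $\xi_0,\dots,\xi_{t-1}$. Thus $(a_t)$ is a martingale, and for $s\le t$,

$$\mathbb E(a_t-a_s)^2\le\frac{2\gamma^2\bar h^2}{s+1}.\tag{11}$$

Let $h_t^0$ be $h_t$ with every $a_s$, $s\le t$, replaced by $a_0$. It is a combination of independent signs with deterministic coefficients, and $\xi_{t-1}$ has coefficient $\chi$. Hence $\|h_t^0\|_{L^2}\ge|\chi|$ for $t\ge1$.

Smoothness, the decay of $F^k$ and (11) give $\|h_t-h_t^0\|_{L^2}=O(\gamma)$. Chebyshev's inequality and (11) give $\|h_t(1-I_t)\|_{L^2}=O(\gamma)$. For sufficiently small $\gamma$, therefore,

$$\mathbb E[h_t^2I_t]\ge\chi^2/4\qquad(t\ge1).\tag{12}$$

**Reduction to a quadratic form.** Given $\xi_0,\dots,\xi_{t-1}$ and the policy's private randomness, $\eta_t$ has mean zero. Lemma 1 gives

$$\mathbb E[\mathsf{ALG}-\mathsf{OPT}]\ge\mathbb E\sum_t\|\eta_t\|_H^2.$$

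The pair $(a_T,\beta(a_T))$ is always feasible, so

$$\Phi(\mathsf{OPT},\varepsilon)\le\sum_t\eta_t^\top\big(a_TG+\beta(a_T)I\big)\eta_t+O(1).$$

Write $X=X(a_T)$, and define $\Xi$ by $\nu^2\Xi=\sum_t(\|\eta_t\|_X^2-\|F^\top\eta_{t+1}\|_X^2)$. Since $X\succeq0$ and $\eta_T=0$, we have $\sum_t\eta_t^\top(X-FXF^\top)\eta_t\le\nu^2\Xi$. Subtracting the two displays and using (3) yields

$$\mathbb E[\mathsf{ALG}-\mathsf{OPT}-\Phi(\mathsf{OPT},\varepsilon)]\ge-\nu^2\,\mathbb E\,\Xi-O(1).\tag{13}$$

**Evaluating the form.** Substitute $\eta_s=\nu\xi_sz_s+F^\top\eta_{s+1}$ and apply (10):

$$\begin{aligned}\Xi&=\sum_sz_s^\top Xz_s+2\sum_{s<t}\xi_s\xi_t\,z_s^\top X(F^\top)^{t-s}z_t\\&=2\sum_{s<t}(a_T-a_s)\,\xi_s\xi_t\,z_s^\top X'(a_s)(F^\top)^{t-s}z_t+O\Big(\sum_s(a_T-a_s)^2\Big).\end{aligned}$$

By (11), the remainder has expectation $O(\gamma^2(1+\log T))$.

In the main sum, split $a_T-a_s$ into three parts:

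- The part $a_t-a_s$ contributes zero in expectation, because $\xi_t$ is independent of all other factors.
- The part $a_T-a_{t+1}$ contributes zero, because it has conditional mean zero given $\xi_0,\dots,\xi_t$.
- The part $a_{t+1}-a_t$ contributes $2\sum_t(a_{t+1}-a_t)\xi_th_t=-2\gamma\sum_th_t^2I_t/(t+1)$.

By (12),

$$\mathbb E\,\Xi\le-\frac{\gamma\chi^2}2\sum_{t=1}^{T-1}\frac1{t+1}+O\big(\gamma^2(1+\log T)\big).$$

Fix $\gamma$ small enough, independently of $T$, that the right side is at most $-\frac14\gamma\chi^2\log T+O(1)$. By (13), some choice of signs satisfies the claimed inequality with $c=\nu^2\gamma\chi^2/4$.

### D.2 Genericity

Call a system *regular* if $\ker X(a_*)$ is spanned by one vector $z$ and (6) holds for it. Simple eigenvalues and their eigenvectors vary continuously. So a regular system is nondegenerate, with $a_0$ slightly below $a_*$. The stabilizing Riccati solution also varies continuously, so regular systems form an open set. We prove density by two small perturbations.

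**First perturbation.** Parametrize systems by $(F,B,P,R)$ in the open set where $B\ne0$ and $P,R,G\succ0$. With $M=P^{-1}-H$, the system is recovered continuously as

$$A=P^{-1}M^{-1}F,\qquad Q=P-F^\top M^{-1}F.$$

Every such tuple gives a system. Indeed, $Q\succ0$ by Schur complements, (7) holds, and $F$ is stable because $P^{-1}-FP^{-1}F^\top\succ0$.

Multiply the discriminant of the characteristic polynomial of $PZ$ by $\det(F^\top PZ-PZF^\top)$. The product is a rational function of the parameters, and we claim that it is not identically zero. Take $P=I$, $R=I$ and $B=[e_1,0,\dots,0]$, and let $F$ be half the cyclic shift matrix. Then $G=\frac34I-\frac12e_1e_1^\top\succ0$, and $Z$ is diagonal with distinct entries. Since $n\ge2$, the commutator is a cyclic shift with nonzero weights, so it is invertible.

After an arbitrarily small perturbation, then, $PZ$ has simple eigenvalues and shares no eigenvector with $F^\top$. Now $X(a_*)=a_*P^{-1}-(1+a_*)Z$, so its kernel is an eigenspace of $PZ$. It is therefore spanned by one vector $z$, which is not an eigenvector of $F^\top$.

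**Second perturbation.** For $U$ near the identity, pass to the system $(UAU^{-1},UB,U^{-\top}QU^{-1},R)$. This replaces $F,\Gamma,Z,z$ by

$$UFU^{-1},\qquad U\Gamma U^\top,\qquad UZU^\top,\qquad U^{-\top}z.$$

It replaces $Y$ by $U\widetilde YU^\top$, where $\widetilde Y=\mathcal L(U^{-1}U^{-\top})$. Condition (6) for the new system reads

$$y^\top\widetilde Yz\ne0,\qquad\text{where }y=F^\top z-\frac{z^\top F\Gamma z}{z^\top\Gamma z}\,z\ne0.$$

This linear functional of $\widetilde Y$ is nonzero, since it is positive at $yz^\top+zy^\top$. As $U$ ranges over any neighborhood of the identity, $\widetilde Y$ covers a neighborhood of $Y$ in the symmetric matrices. So the new system is regular for some $U$ arbitrarily close to the identity. ∎
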